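\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Exact Robust PCA over Networks via Clique-Wise Nuclear Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note studies robust principal component analysis when each of $n$ agents holds one column of length $d$ and the nuclear norm is replaced by a sum of nuclear norms over cliques. We prove that this convex program is exact with cliques whose size depends on neither $n$ nor $d$. We assume that the rank-$r$ component is incoherent, that each agent lies in boundedly many cliques, and that the cliques are connected through uniformly well-conditioned overlaps. The results are as follows, with hidden constants polynomial in these local parameters.
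(i) For independent errors, $d\gtrsim\log^2 n$ and $n\gtrsim\log d$, cliques of size $r+1$ correct a small constant fraction of the entries with high probability. If each clique is also incoherent, cliques of size nearly linear in $r$ correct any constant fraction below $1/2$ with signs fixed in advance, and any constant fraction below $1$ with random signs. No expansion of the network is needed.
(ii) Adversarial errors are corrected up to a fraction of each row and column proportional to the squared expansion of the overlap graph.
(iii) Cliques of size at most $r$ fail for generic matrices, disjoint cliques need logarithmic size, and both dimension conditions are necessary in the worst case.
(iv) In cases (i) and (ii), a distributed method converges linearly, halving its error bound every $O(d\log(nd))$ rounds.
\end{abstract}

\section{Introduction}

Robust principal component analysis (PCA) separates a data matrix $Y=L+S\in\R^{d\times n}$ into a low-rank part $L$ and gross errors $S$. Its standard convex form, principal component pursuit (PCP), minimizes $\|X\|_*+\lambda\|Y-X\|_1$ and returns $L$ exactly under incoherence conditions \cite{CLMW,CSPW}. However, the nuclear norm couples all the columns. This is an obstacle when column $j$ belongs to agent $j$ of a network.

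Watanabe and Sakurama \cite{WS} developed distributed algorithms for objectives that are sums over \emph{cliques}, that is, complete subgraphs. As an application \cite[Appendix A]{WS}, they proposed using one nuclear norm per clique in robust PCA. They treat this as a relaxation and give no recovery guarantee. For cliques $\CC_1,\dots,\CC_m$, we study it in the form
\begin{equation}\label{prob}
\min_{X\in\R^{d\times n}}\ F(X)=\sum_{l=1}^m F_l(X),\qquad
F_l(X)=\|X_{\CC_l}\|_*+\lambda\|Y_{\CC_l}-X_{\CC_l}\|_1,
\end{equation}
where $X_{\CC_l}$ consists of the columns in $\CC_l$. Here an agent's $\ell_1$ term is counted once for each clique containing it. This agrees with the weighting in \cite{WS} when all agents lie in equally many cliques.

The basic question is whether \eqref{prob} still returns $L$. Existing theory answers it only when each clique succeeds alone. For rank $r$ and incoherence $\mu$, the theorem of \cite{CLMW} then asks for cliques of size at least of order $\mu r\log^2 d$, and divide-and-conquer PCP \cite{MTJ} has similar logarithms. That route cannot reach networks of bounded degree. With a constant fraction of errors and large $d$, a clique of bounded size has rows in which \emph{all} its entries are corrupted.

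This note shows that the sum in \eqref{prob} succeeds even in this regime, where almost every summand fails. There are four contributions.
(i) We prove exact recovery from independent errors whenever well-conditioned overlaps connect the cliques and $d,n$ satisfy logarithmic lower bounds (Theorems \ref{thm:dense} and \ref{thm:sparse}). The clique size depends only on local parameters, and no spectral gap enters.
(ii) We prove recovery from adversarial errors when the overlaps form an expander (Theorem \ref{thm:adv}).
(iii) We give converses concerning the clique size, the overlaps, the dimensions and the expansion (Theorem \ref{thm:limits}).
(iv) We show that the minimum is sharp, which yields stability under dense noise and a linearly convergent distributed method (Section \ref{sec:alg}).

For centralized PCP, dense errors with random signs were treated in \cite{Ganesh}, and adversarial errors in \cite{CSPW,HKZ}. Decentralized algorithms based on a nonconvex factorization appear in \cite{MMG}. Local nuclear norms are used in imaging \cite{TM}, and \cite{OL} analyzes a multiscale block decomposition. Overlapping nuclear norms were recently analyzed for noisy matrix estimation in \cite{GAME}. To our knowledge, none of these works gives exact recovery from gross errors with overlapping blocks that are too small to succeed alone. Our proof lets successful cliques compensate for failing ones, an idea familiar from linear programming decoding of expander codes \cite{Feldman}. For independent errors, we replace expansion by a queue that runs along a tour of the cliques.

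Section \ref{sec:pre} collects notation and tools. Section \ref{sec:main} states the recovery theorems and proves their converses. Section \ref{sec:alg} treats the distributed solution, Section \ref{sec:proof} proves the recovery theorems, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notations}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\sigma_r$ for the $r$th largest singular value and set $\sgn 0=0$. For $X\in\R^{d\times n}$, let $X_l=X_{\CC_l}$, and let $X_{i,l}$ be row $i$ of $X_l$, viewed as a column vector.

\paragraph{Graph theory}
The cliques $\CC_1,\dots,\CC_m$ cover the $n$ agents. Each has at most $k$ members, and each agent lies in at most $\Delta$ of them. Thus $n/k\le m\le n\Delta$, and each clique meets at most $k(\Delta-1)$ others. For a set $I$ of vertices of a graph, $\partial I$ is the set of edges leaving $I$. The \emph{expansion} of the graph is the minimum of $|\partial I|/|I|$ over nonempty sets containing at most half of the vertices.

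\paragraph{Nuclear norm}
Let $U_l$ and $V_l$ hold the left and right singular vectors in a compact singular value decomposition of $L_l$. For a perturbation $H\in\R^{d\times n}$, define
\[
G_l=U_lV_l^\top,\qquad P_l=I-V_lV_l^\top,\qquad N_l=(I-U_lU_l^\top)H_lP_l.
\]
We call $G_l$ the polar factor of $L_l$. The directional derivative of $\|\cdot\|_*$ at $L_l$ along $H_l$ is $\langle G_l,H_l\rangle+\|N_l\|_*$ \cite{Watson}. Hence, if $\|Z\|_\infty\le1$ and $Z$ agrees with $\sgn S_l$ on the support of $S_l$, convexity gives
\begin{equation}\label{basic}
F_l(L+H)-F_l(L)\ge\|N_l\|_*+\langle G_l-\lambda Z,H_l\rangle+\lambda\sum_{i,\,j\in\CC_l}(1-|Z_{ij}|)|H_{ij}|.
\end{equation}

\paragraph{Concentration}
Besides Hoeffding's inequality, we use the matrix Chernoff bounds.
\begin{lemma}[\cite{Tropp}]\label{lem:chernoff}
Let $A$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$. If $\E A\succeq aI$, then $\P(\lambda_{\min}(A)\le a/2)\le Ne^{-a/(8R)}$. If $\E A\preceq aI$, then $\P(\lambda_{\max}(A)\ge6a)\le Ne^{-a/R}$.
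\end{lemma}

\section{Exact Recovery by Clique-Wise Nuclear Norms}\label{sec:main}

\subsection{Assumptions}

The matrix $L$ is deterministic. The first assumption says that the cliques are connected through overlaps that see its whole column space.

\begin{assu}\label{as:link}
$L$ has rank $r\ge1$, and its column space has an orthonormal basis $U\in\R^{d\times r}$ whose rows satisfy $\|u_i\|^2\le\mu r/d$. Moreover, $m\ge2$, and there are $\sigma,\kappa>0$ and a connected graph on $\{1,\dots,m\}$, the \emph{link graph}, such that
\[
\|L_l\|\le\kappa\sigma\ \text{ for every }l,\qquad
\sigma_r(L_{\CC_l\cap\CC_{l'}})\ge\sigma\ \text{ for every edge }\{l,l'\}.
\]
\end{assu}

The second assumption is needed only for dense errors. It imposes the remaining incoherence conditions of \cite{CLMW} on each clique.

\begin{assu}\label{as:local}
For every $l$, the rows of $V_l$ have squared norm at most $\mu r/k$, and $\|G_l\|_\infty\le\sqrt{\mu r/(dk)}$.
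\end{assu}

Note that $\mu,\kappa\ge1$ and $r\le k$. We collect the local parameters in
\[
p=\max\{2,k,\Delta,\kappa,\mu\}.
\]

\begin{exam}
For $r=1$, take the edges of any connected graph of bounded degree as the cliques. Assumption \ref{as:link} holds with bounded $p$ if the column space is incoherent and the column norms are within a bounded ratio.

For general $r$, let the columns of $L$ cycle through $r$ orthonormal vectors with entries $\pm d^{-1/2}$. Let the cliques be intervals of $k$ agents, with consecutive intervals sharing $r$ agents. Then Assumption \ref{as:link} holds with $\mu=1$ and $p=k$ for every $k\ge r+1$, however long the chain is. Assumption \ref{as:local} holds if $r$ divides $k$.
\end{exam}

\subsection{Recovery theorems}

Each theorem establishes the growth inequality
\begin{equation}\label{sharp}
F(L+H)-F(L)\ge s\|H\|_1\quad\text{for all }H\in\R^{d\times n},\qquad s=\frac{1}{16000\,p^4\sqrt d}.
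\end{equation}
In particular, $L$ is the unique solution of \eqref{prob}. Throughout, $C$ is a sufficiently large absolute constant, and the magnitudes of the errors are arbitrary. For a failure probability $\beta\in(0,1)$, the two probabilistic theorems require
\begin{equation}\label{size}
d\ge p^C\log^2(2m/\beta),\qquad m\ge p^C\log(2d/\beta).
\end{equation}

\begin{theorem}[Dense errors]\label{thm:dense}
Suppose Assumptions \ref{as:link} and \ref{as:local} and \eqref{size}. Let the signs $\sgn S_{ij}$ be independent, with
\[
\P(S_{ij}>0)\le\frac{1-\gamma}2,\qquad \P(S_{ij}<0)\le\frac{1-\gamma}2
\]
for some $\gamma\in(0,1]$. If $k\ge C\gamma^{-2}\mu r\log p$ and $\lambda=1/(100\sqrt d)$, then \eqref{sharp} holds with probability at least $1-\beta$.
\end{theorem}

Thus a fraction $(1-\gamma)/2$ of errors is corrected when their signs are fixed in advance, and a fraction $1-\gamma$ when their signs are symmetric. No method can allow $\gamma=0$. Indeed, the all-ones matrix plus fair $\{0,1\}$ errors has the same law as the all-twos matrix plus fair $\{-1,0\}$ errors.

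At a smaller constant error rate, the cliques can be as small as $r+1$.

\begin{theorem}[Small cliques]\label{thm:sparse}
Suppose Assumption \ref{as:link} and \eqref{size}. Let the events $\{S_{ij}\ne0\}$ be independent, each of probability at most $p^{-C}$. The nonzero values may be chosen after the support is drawn. If $\lambda=2\sqrt{\mu r/d}$, then \eqref{sharp} holds with probability at least $1-\beta$.
\end{theorem}

The topology matters once the support is adversarial.

\begin{theorem}[Adversarial errors]\label{thm:adv}
Suppose Assumption \ref{as:link}, with a link graph of expansion $h$. Let $S$ have at most $\alpha n$ nonzero entries in each row and at most $\alpha d$ in each column, where $\alpha\le p^{-C}h^2$. If $\lambda=2\sqrt{\mu r/d}$, then \eqref{sharp} holds.
\end{theorem}

The subspace may also change across the network, at places unknown to the agents.

\begin{coro}\label{cor:regions}
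Let the errors and $\lambda$ be as in Theorem \ref{thm:sparse}, and let $d\ge p^C\log^2(2m/\beta)$. Suppose that the agents are partitioned into regions with the following properties.
\begin{itemize}
\item[(a)] The cliques contained in a region cover it and number at least $p^C\log(2dm/\beta)$. Together with the region's columns, they satisfy Assumption \ref{as:link} with common parameters $r,\mu,\kappa$.
\item[(b)] Every clique meeting several regions has $\|G_l\|_\infty\le\lambda$.
\end{itemize}
Then \eqref{sharp} holds with probability at least $1-\beta$.
\end{coro}

Here $L$ can have full rank $d$. For example, take a path whose regions repeat different columns of a Hadamard matrix. Centralized PCP then fails by Theorem \ref{thm:limits}a below, so \eqref{prob} can succeed where the program it relaxes does not.

\begin{rem}
The assumptions must hold uniformly over all rows and cliques. For Gaussian factors, for instance, $\mu$ and $\kappa$ themselves grow with $d$ and $n$, and the bounds grow accordingly. The constants are large and have not been optimized.
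\end{rem}

\subsection{Limits of recovery}

\begin{theorem}\label{thm:limits}
In (a) and (b), let the signs of $S$ be independent and equal to $+1$ and $-1$ with probability $\rho/2$ each. Let $\mathsf P$ be the probability that $L$ solves \eqref{prob} for some $\lambda>0$.
\begin{itemize}
\item[(a)] If every $L_l$ has full rank $\min\{d,|\CC_l|\}$, then $\mathsf P\le(1-\rho/2)^{nd}$.
\item[(b)] Suppose that the agents split into groups of size at most $k'$, each clique lies in one group, and $L$ is nonzero on each group. Then $\mathsf P\le(1-(\rho/2)^{k'})^{nd/k'}$.
\item[(c)] Let $L$ be the all-ones matrix, and let the cliques be the edges of a graph without isolated vertices. Suppose that $S<0$ on $J\times I$ for nonempty sets $J$ of rows and $I$ of agents with $|J|/d\ge(|\partial I|/|I|)^2$. Then $L$ does not solve \eqref{prob} for any $\lambda>0$.
\end{itemize}
\end{theorem}

\begin{proof}
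(a) The function $\sum_l\|X_l\|_*$ is differentiable at $L$, and its gradient does not depend on $S$. Optimality requires each nonzero $S_{ij}$ to have the sign of the corresponding gradient entry. Each entry independently violates this with probability at least $\rho/2$.

(b) Fix a row $i$ and a group. Take a nonzero $x$ in the row space of the group's columns, and let $H$ equal $x$ in row $i$ of the group and zero elsewhere. All $N_l$ vanish. Replacing $x$ by $-x$ if necessary, we have $\sum_l\langle G_l,H_l\rangle\le0$. With probability at least $(\rho/2)^{k'}$, we have $\sgn S_{ij}=\sgn x_j$ wherever $x_j\ne0$. Then $H$ is a strict descent direction for every $\lambda>0$. These events are independent over at least $nd/k'$ pairs of a row and a group.

(c) Let $H$ be $-1$ on $J\times I$ and zero elsewhere. The $\ell_1$ terms strictly decrease along $H$. Every entry of $G_l$ equals $(2d)^{-1/2}$. Also $N_l=0$ unless the edge $l$ lies in $\partial I$, in which case $\|N_l\|_*\le\sqrt{|J|/2}$. The derivative of the nuclear terms is therefore at most $-|J||I|/\sqrt{2d}+|\partial I|\sqrt{|J|/2}\le0$.
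\end{proof}

Part (a) applies to generic rank-$r$ matrices when $k\le r$, so the size $r+1$ is minimal. For fixed $\rho$, part (b) shows that disjoint cliques need $k\gtrsim\log(nd)$. With $k'=n$, it shows that $n\gtrsim\log d$ is always needed.

On a path, apply (c) with one row and an interval of $\lceil2\sqrt d\rceil$ agents. Independent symmetric errors of fixed rate produce such a negative run with probability tending to one when $d=o(\log^2n)$. Hence the square in \eqref{size} is necessary. Finally, (c) shows that an adversary with budget $\alpha$ succeeds whenever some set of at most $\alpha n$ agents has $(|\partial I|/|I|)^2\le\lfloor\alpha d\rfloor/d$.

\section{Distributed Solution}\label{sec:alg}

Inequality \eqref{sharp} first gives stability. Suppose that \eqref{prob} is solved with arbitrary data $Y'$ in place of $Y$. The objective changes by at most $\lambda\Delta\|Y'-Y\|_1$ at every point, and $\lambda\sqrt d\le2p$. Thus every solution $\hat X$ satisfies
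\[
\|\hat X-L\|_1\le64000\,p^6\,\|Y'-Y\|_1 .
\]

Problem \eqref{prob} belongs to the class handled by the splitting method of \cite{WS}. Agent-specific nonsmooth terms rule out linear convergence of proximal gradient methods in general \cite{ARYS}. Here, however, \eqref{sharp} yields a linear rate for Algorithm \ref{alg}. The algorithm combines the hyperbolic mirror map of \cite{GHS} with restarts under $\ell_1$ sharpness, as in \cite{DW}. The map acts entrywise, so the iterations need no network-wide normalization. Set
\[
\Lambda=\Delta(1+\lambda),\qquad \eta=\frac{s}{16\Lambda^2},\qquad T=\bigl\lceil48(\Lambda/s)^2(1+\log(2nd))\bigr\rceil .
\]

\begin{algorithm}[t]
\caption{Clique-wise robust PCA for agent $j$.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n,\lambda,\eta,T$, a common bound $R\ge\|L\|_1$, and $\bar x_j=0\in\R^d$.
\FOR{each epoch}
\STATE $\theta_j\leftarrow0$.
\FOR{$t=0,\dots,T-1$}
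\STATE Set $x_j^t=\bar x_j+\frac R{nd}\sinh\theta_j$ and exchange it within the cliques containing $j$.
\STATE $g_j\leftarrow\sum_{l:\,j\in\CC_l}\bigl(\text{column $j$ of the polar factor of }X_l^t-\lambda\sgn(y_j-x_j^t)\bigr)$.
\STATE $\theta_j\leftarrow\theta_j-\eta g_j$.
\ENDFOR
\STATE $\bar x_j\leftarrow T^{-1}\sum_tx_j^t$ and $R\leftarrow R/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $x_j^t$, $\bar x_j$ and $y_j$ are the $j$th columns of $X^t$, $\bar X$ and $Y$.

\begin{prop}
Under \eqref{sharp}, Algorithm \ref{alg} maintains $\|\bar X-L\|_1\le R$. For either value of $\lambda$ in Section \ref{sec:main}, it therefore halves its error bound every $T=O(p^{12}d\log(nd))$ rounds.
\end{prop}

\begin{proof}
Assume the bound at the start of an epoch. Put $D=L-\bar X$ and
\[
\Psi(\theta)=\sum_{i,j}\Bigl(\frac R{nd}\cosh\theta_{ij}-D_{ij}\theta_{ij}\Bigr).
\]
Then $\Psi(0)=R$ and $\nabla\Psi(\theta)=X^t-L$. Since $\frac R{nd}\cosh u\ge Re^{|u|-\log(2nd)}$ and $|D_{ij}|\le R$, each summand is at least $-|D_{ij}|\log(2nd)$. Hence $\Psi\ge-R\log(2nd)$.

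We have $g\in\partial F(X^t)$ and $\|g\|_\infty\le\Lambda$, so $\langle g,X^t-L\rangle\ge s\|X^t-L\|_1$. Moreover, $\cosh u\le1+|\sinh u|$ gives $\frac R{nd}\sum\cosh\theta_{ij}\le2R+\|X^t-L\|_1$. Since $\eta\Lambda\le1/2$, Taylor's theorem yields
\[
\Psi(\theta-\eta g)\le\Psi(\theta)-\eta s\|X^t-L\|_1+\eta^2\Lambda^2\bigl(2R+\|X^t-L\|_1\bigr).
\]
Summing over $t$ gives $T^{-1}\sum_t\|X^t-L\|_1\le\frac{16}{15}(\frac13+\frac18)R<R/2$.
\end{proof}

\section{Proof of Theorems \ref{thm:dense}--\ref{thm:adv}}\label{sec:proof}

We give each clique a set $\CB_l$ of \emph{bad rows}, on which it may fail. For a perturbation $H$, define
\[
M_l=\frac1{\sqrt d}\sum_{i=1}^d\|H_{i,l}\|+\|H_lP_l\|_F,\qquad b_l=\frac1{\sqrt d}\sum_{i\in\CB_l}\|H_{i,l}\|,
\]
and put $K=8000p^3$. We prove a local inequality and a gluing inequality, both for all $H$:
\begin{align}
F_l(L+H)-F_l(L)&\ge M_l/K-Kb_l\quad\text{for every }l,\label{local}\\
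\sum_lb_l&\le\frac1{2K^2}\sum_lM_l.\label{glue}
\end{align}
Together they give
\[
F(L+H)-F(L)\ge\frac1{2K}\sum_lM_l\ge\frac{\|H\|_1}{2K\sqrt{kd}},
\]
which implies \eqref{sharp}. Under Assumption \ref{as:link}, each $L_l$ has the same column space as $L$. Therefore
\begin{equation}\label{split}
H_lP_l=N_l+UA_l,\qquad A_l=U^\top H_lP_l.
\end{equation}

\subsection{The local inequality}

\begin{lemma}\label{lem:sparse}
Suppose Assumption \ref{as:link}. Let $\lambda=2\sqrt{\mu r/d}$, and let $\CB_l$ be the set of nonzero rows of $S_l$. Then
\[
F_l(L+H)-F_l(L)\ge M_l/2-4p^{3/2}b_l .
\]
\end{lemma}

\begin{proof}
The columns of $G_l$ lie in the range of $U$ and have norm at most one. Hence $\|G_l\|_\infty\le\max_i\|u_i\|\le\lambda/2$. With $Z=\sgn S_l$, inequality \eqref{basic} gives
\[
F_l(L+H)-F_l(L)\ge\Gamma-2\lambda\sum_{i\in\CB_l}\|H_{i,l}\|_1,\qquad\Gamma=\|N_l\|_*+\tfrac\lambda2\|H_l\|_1.
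\]
Since $\|A_l\|_F\le\sum_i\|u_i\|\|H_{i,l}\|$, equation \eqref{split} gives $\|H_lP_l\|_F\le\Gamma$. Also $d^{-1/2}\le\lambda/2$, so $M_l\le2\Gamma$. The subtracted sum is at most $4\sqrt{\mu rk}\,b_l\le4p^{3/2}b_l$.
\end{proof}

\begin{lemma}\label{lem:dense}
Fix an absolute constant $C_1$. In the setting of Theorem \ref{thm:dense} with $C$ large enough, there are independent random variables $\omega_{ij}$ and sets $\CB_l$ with two properties. The event $\{i\in\CB_l\}$ is determined by $(\omega_{ij})_{j\in\CC_l}$ and has probability at most $p^{-C_1}$. Inequality \eqref{local} holds with probability at least $1-\beta/2$.
\end{lemma}

\begin{proof}
Put $\tau=\gamma/2$. For large $C$, we have
\[
100\sqrt{\mu r/k}\le\gamma/4,\qquad\mu r/k\le\tau/8,\qquad1/\tau\le\sqrt k .
\]

\emph{Step 1: a certificate in each row.}
For a given entry, let $p_+,p_-,p_0$ be the probabilities of the three signs. The hypothesis says that $p_0-|p_+-p_-|\ge\gamma$. If $S_{ij}=0$, declare the entry \emph{reserved} with probability $\tau/p_0$, independently of everything else. Each entry is then reserved with probability $\tau$. Let $\omega_{ij}$ consist of the sign and this mark.

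Fix a clique and drop the index $l$. Let $g=G/\lambda$, so that $\|g\|_\infty\le\gamma/4$. Define
\[
z_{ij}=\begin{cases}
\sgn S_{ij}&\text{if }S_{ij}\ne0,\\
g_{ij}&\text{if the entry is reserved},\\
\dfrac{(1-\tau)g_{ij}-p_++p_-}{p_0-\tau}&\text{otherwise}.
\end{cases}
\]
Then $|z_{ij}|\le1$. The differences $\xi_{ij}=z_{ij}-g_{ij}$ vanish on reserved entries. Conditionally on the reserved set, they are independent, have mean zero, and are bounded by $2$.

Let $E_i$ be the diagonal $0/1$ matrix marking the reserved entries of row $i$, and put $\Sigma_i=V^\top E_iV$. On the event $\Sigma_i\succeq(\tau/2)I$, define
\[
c_i=E_iV\Sigma_i^{-1}V^\top\xi_i,\qquad\tilde w_i=\xi_i-c_i .
\]
Off this event, set $c_i=\tilde w_i=0$. In both cases $V^\top\tilde w_i=0$. Call row $i$ \emph{good} if $\Sigma_i\succeq(\tau/2)I$ and $\|c_i\|_\infty\le1/4$, and bad otherwise. Let $W$ have rows $w_i=\tilde w_i$ for good $i$ and $w_i=0$ for bad $i$.

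Apply \eqref{basic} with $Z_i=z_i-c_i$ on good rows and $Z_i=\sgn S_i$ on bad rows. On reserved entries of good rows we have $|Z_{ij}|\le1/2$, and on good rows $G_i-\lambda Z_i=-\lambda w_i$. With $\varrho=\sum_{i\notin\CB}\|E_iH_i\|_1$, we obtain
\begin{equation}\label{cert}
F_l(L+H)-F_l(L)\ge\|N\|_*+\tfrac\lambda2\varrho-\lambda\langle W,H\rangle-2\lambda\sum_{i\in\CB}\|H_i\|_1.
\end{equation}

\emph{Step 2: bad rows are rare.}
By Lemma \ref{lem:chernoff}, $\Sigma_i\succeq(\tau/2)I$ fails with probability at most $re^{-\tau k/(8\mu r)}$. Condition on an $E_i$ for which it holds. Each coordinate of $c_i$ is then a linear form in $\xi_i$ whose coefficient vector has norm at most $(2/\tau)\sqrt{\mu r/k}$. Hoeffding's inequality and a union bound show that each row is bad with probability at most
\[
\delta=3k\exp\Bigl(-\frac{\gamma^2k}{2048\,\mu r}\Bigr).
\]
For large $C$, this is at most $p^{-C_1}$, and also $\delta\le\tau/4$ and $\sqrt{72k\delta}\le1/(32k)$.

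\emph{Step 3: three estimates for the clique.}
For good $i$, let $\Pi_i=E_i-E_iV\Sigma_i^{-1}V^\top E_i$. This is the orthogonal projection onto the vectors supported on reserved entries and orthogonal to the range of $V$. For bad $i$, let $\Pi_i=0$. We claim that, with probability at least $1-\beta/(2m)$,
\begin{equation}\label{three}
\|W\|\le21\sqrt d,\qquad\|U^\top W\|_F\le\frac{\sqrt d}{16k},\qquad
\sum_i\|\Pi_iA^\top u_i\|^2\ge\frac\tau4\|A\|_F^2\ \text{ whenever }AV=0 .
\end{equation}

For the first estimate, $\E\xi_i\xi_i^\top\preceq4I$ and
\[
\E c_ic_i^\top\preceq\frac{16}{\tau^2}\E[E_iVV^\top E_i]\preceq\frac{16}{\tau^2}\Bigl(\tau^2+\frac{\tau\mu r}k\Bigr)I\preceq32I.
\]
Hence $\E w_iw_i^\top\preceq\E\tilde w_i\tilde w_i^\top\preceq72I$. The rows $w_i$ are independent and satisfy $\|w_i\|^2\le4k$. Lemma \ref{lem:chernoff} bounds the failure probability by $ke^{-18d/k}$.

For the second, $\E\tilde w_i=0$ and the Cauchy--Schwarz inequality give $\|\E w_i\|\le\sqrt{72k\delta}$. Thus $\|\E U^\top W\|_F\le\sqrt d/(32k)$. Since $\|W\|_\infty\le2$, each entry of $U^\top W$ deviates from its mean by more than $\sqrt d/(32k^2)$ with probability at most $2e^{-d/(8192k^4)}$. There are at most $k^2$ entries, and the estimate follows if none deviates by more.

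For the third, take a unit vector $x$ with $V^\top x=0$. Then $\E\|V^\top E_ix\|^2\le\tau\mu r/k$, so
\[
\E\,x^\top\Pi_ix\ge\E\|E_ix\|^2-\delta-\frac2\tau\E\|V^\top E_ix\|^2\ge\tau-\delta-\frac{2\mu r}k\ge\frac\tau2.
\]
The forms $A\mapsto\|\Pi_iA^\top u_i\|^2$ are independent and positive semidefinite, with norm at most $\mu r/d$. On the space $\{A:AV=0\}$, their sum has mean at least $(\tau/2)\|A\|_F^2$. Lemma \ref{lem:chernoff} bounds the failure probability by $k^2e^{-\tau d/(16\mu r)}$.

Each of the three failure probabilities is at most $2p^2e^{-d/(10^4p^4)}$, so \eqref{size} proves the claim.

\emph{Step 4: conclusion.}
Assume \eqref{three}. Let $A=U^\top HP$ and $\Gamma=\|N\|_*+\lambda\varrho$. Since $\Pi_i=\Pi_iP$, equation \eqref{split} gives $\Pi_iA^\top u_i=\Pi_i(H_i-N_i)$. Therefore
\[
\frac\tau4\|A\|_F^2\le\sum_i\langle\Pi_iA^\top u_i,H_i-N_i\rangle\le\|A\|_F\Bigl(\sqrt{\mu r/d}\,\varrho+\|N\|_F\Bigr).
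\]
It follows that $\|A\|_F\le400k\Gamma$ and $\|HP\|_F\le401k\Gamma$. Since $W=WP$,
\[
\lambda\langle W,H\rangle=\lambda\langle W,N\rangle+\lambda\langle U^\top W,A\rangle\le\tfrac14\|N\|_*+\tfrac14\Gamma.
\]
Thus \eqref{cert} yields $F_l(L+H)-F_l(L)\ge\Gamma/4-\sqrt k\,b_l$.

It remains to compare $\Gamma$ with $M_l$. For a good row, write $H_i=Vy+PH_i$. Then
\[
\sqrt{\tau/2}\,\|y\|\le\|E_iVy\|\le\|E_iH_i\|+\|PH_i\|,
\]
so $\|H_i\|\le3\sqrt k(\|E_iH_i\|_1+\|PH_i\|)$. Summing over good rows gives
\[
M_l\le b_l+3\sqrt k\,(100\Gamma+\|HP\|_F)+\|HP\|_F\le b_l+2000k^2\Gamma .
\]
This proves \eqref{local} for the clique. A union bound over the cliques finishes the proof.
\end{proof}

\subsection{The gluing inequality}

Suppose Assumption \ref{as:link}, and put $B=L^\top U/(\kappa\sigma)\in\R^{n\times r}$. The submatrix $B_{\CC_l}$ of rows in $\CC_l$ has norm at most one and the same range as $V_l$. The submatrix on each linked overlap has $r$th singular value at least $1/\kappa$. Write
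\[
H_{i,l}=B_{\CC_l}y_{il}+P_lH_{i,l},\qquad\varphi_{il}=\|y_{il}\|,\qquad e_{il}=\|P_lH_{i,l}\|.
\]
Comparing the two expressions for row $i$ on an overlap bounds $\|y_{il}-y_{il'}\|$. We obtain, for every $l$ and every link $\{l,l'\}$,
\begin{equation}\label{transport}
\|H_{i,l}\|\le\varphi_{il}+e_{il},\qquad\varphi_{il}\le\kappa\|H_{i,l}\|,\qquad|\varphi_{il}-\varphi_{il'}|\le\kappa(e_{il}+e_{il'}).
\end{equation}
Also $\sum_ie_{il}^2=\|H_lP_l\|_F^2$, and the link graph has degree less than $p^2$. The last inequality in \eqref{transport} is additive, so a long run of bad cliques costs only in proportion to its length.

\begin{lemma}\label{lem:queue}
There is an absolute constant $C_1$ with the following property. Suppose Assumption \ref{as:link} and \eqref{size} with $C$ large enough. Let the $\omega_{ij}$ be independent, and let each event $\{i\in\CB_l\}$ be determined by $(\omega_{ij})_{j\in\CC_l}$ and have probability at most $\delta=p^{-C_1}$. Then \eqref{glue} holds with probability at least $1-\beta/2$.
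\end{lemma}

\begin{proof}
Put $\nu=1/(8K^2p^3)$. Walk around a spanning tree of the link graph, crossing each edge twice. This gives a cyclic sequence $l(t)$ of length $\ell=2(m-1)$ in which each clique occurs at most $p^2$ times. Mark one occurrence of each clique. Let $x_{it}=1$ if $t$ is marked and $i\in\CB_{l(t)}$, and let $x_{it}=0$ otherwise. Define
\[
q_{it}=\max_{0\le w<\ell}\Bigl(\sum_{v=0}^{w-1}x_{i,t-v}-\nu w\Bigr)\ge0 .
\]
This is the backlog of a queue with arrivals $x_{it}$ and service rate $\nu$ \cite{Lindley}. We show that the event
\begin{equation}\label{event}
\sum_tx_{it}\le\nu\ell\ \text{ for all }i,\qquad\sum_iq_{it}^2\le\nu^2d\ \text{ for all }t
\end{equation}
implies \eqref{glue}, and then that it is likely.

\emph{Step 1: summation by parts.}
Extending a maximizing window by one position gives $q_{it}\ge q_{i,t-1}+x_{it}-\nu$. When the extended window is the whole cycle, this uses the first part of \eqref{event}. Multiplying by $\varphi_{i,l(t)}$ and summing around the cycle gives
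\[
\sum_tx_{it}\varphi_{i,l(t)}\le\nu\sum_t\varphi_{i,l(t)}+\sum_tq_{it}\bigl(\varphi_{i,l(t)}-\varphi_{i,l(t+1)}\bigr).
\]
Also $x_{it}\le2q_{it}$. By \eqref{transport},
\[
\sum_{l:\,i\in\CB_l}\|H_{i,l}\|\le\nu p^3\sum_l\|H_{i,l}\|+\sum_tq_{it}\bigl((2+\kappa)e_{i,l(t)}+\kappa e_{i,l(t+1)}\bigr).
\]
Sum over $i$, and use the Cauchy--Schwarz inequality with the second part of \eqref{event}. The result is $\sum_lb_l\le4\nu p^3\sum_lM_l$, which is \eqref{glue}.

\emph{Step 2: the tail of one backlog.}
Color the cliques with $\chi=p^2$ colors so that cliques of the same color are disjoint. In a fixed row, the bad events within a color are independent. Let $X$ be the number of arrivals in a window of length $w\le\ell$. H\"older's inequality over the colors, as in \cite{Janson}, gives $\E e^{X/\chi}\le e^{2\delta w/\chi}$. Take $C_1$ large enough that $\delta\le\nu/4$, and put $a=\nu/(2\chi)$. Then
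\begin{equation}\label{window}
\P(X>\nu w+u)\le e^{-aw-u/\chi}\qquad(u\ge0).
\end{equation}
With $w=\ell$ and $u=0$, the first part of \eqref{event} fails with probability at most $de^{-a\ell}$.

Write $q=q_{it}$. Summing \eqref{window} over $w\ge1$ gives $\P(q>u)\le a^{-1}e^{-u/\chi}$. Next, let $w_0=\lceil\delta^{-1/2}\rceil$. If $q>0$, then either the last $w_0$ positions contain an arrival, or a longer window has $X>\nu w$. Hence
\[
\P(q>0)\le w_0\delta+a^{-1}e^{-aw_0}\le3a^{-2}\sqrt\delta .
\]
Put $\theta=1/(4\chi)$. The tail bound gives $\E e^{3\theta q}\le1+3/a$, and $q^4\le5\theta^{-4}e^{\theta q}$. By the Cauchy--Schwarz inequality,
\[
\E[q^2e^{\theta q}]\le\Bigl(15\,a^{-2}\theta^{-4}(1+3/a)\sqrt\delta\Bigr)^{1/2}\le\nu^2/2 .
\]
The last step holds for a large absolute $C_1$, since $1/a$, $1/\theta$ and $1/\nu$ are bounded by fixed powers of $p$.

\emph{Step 3: summing over rows.}
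Let $Q=\nu\sqrt d$ and $\psi(q)=\min\{q,q^2/Q\}$. If $\sum_iq_{it}^2>Q^2$, then $\sum_i\psi(q_{it})\ge Q$. Using $e^x\le1+xe^x$, we get
\[
\E e^{\theta\psi(q)}\le1+\frac\theta Q\E[q^2e^{\theta q}]\le\exp\Bigl(\frac{\theta\nu^2}{2Q}\Bigr).
\]
The rows are independent, so Markov's inequality gives $\P(\sum_iq_{it}^2>Q^2)\le e^{-\theta Q/2}$. Altogether, \eqref{event} fails with probability at most $de^{-a\ell}+2me^{-\theta\nu\sqrt d/2}$. By \eqref{size}, this is at most $\beta/2$.
\end{proof}

\begin{lemma}\label{lem:exp}
Suppose Assumption \ref{as:link}, with a link graph of expansion $h$. Let $\delta\le1$. Suppose that each row is bad in at most $\delta m$ cliques and that each clique has at most $\delta d$ bad rows. Then $\sum_lb_l\le(4p^3\sqrt\delta/h)\sum_lM_l$.
\end{lemma}

\begin{proof}
For real numbers $f_l$ with mean $\bar f$, integrating over level sets above and below a median gives
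\[
\sum_l|f_l-\bar f|\le\frac2h\sum_{\{l,l'\}}|f_l-f_{l'}|,
\]
where the last sum runs over links. Let $\varphi_l=(\varphi_{il})_i\in\R^d$, and let $\bar\varphi$ be the mean of these vectors. Apply the inequality to the inner products of the $\varphi_l$ with a standard Gaussian vector, and take expectations. With \eqref{transport}, this gives
\[
\sum_l\|\varphi_l-\bar\varphi\|\le\frac2h\sum_{\{l,l'\}}\|\varphi_l-\varphi_{l'}\|\le\frac{2p^3}h\sum_l\|H_lP_l\|_F.
\]
Now $\|H_{i,l}\|\le\bar\varphi_i+|\varphi_{il}-\bar\varphi_i|+e_{il}$. Summing over bad pairs gives
\[
\sqrt d\sum_lb_l\le\delta\sum_{i,l}\varphi_{il}+\sqrt{\delta d}\sum_l\bigl(\|\varphi_l-\bar\varphi\|+\|H_lP_l\|_F\bigr).
\]
The claim follows from $\varphi_{il}\le p\|H_{i,l}\|$ and $h\le p^2$.
\end{proof}

\subsection{Completion of the proofs}

Theorem \ref{thm:dense} follows from Lemmas \ref{lem:dense} and \ref{lem:queue}. Theorem \ref{thm:sparse} follows from Lemmas \ref{lem:sparse} and \ref{lem:queue}, with $\omega_{ij}$ the indicator of $S_{ij}\ne0$. There, a row is bad in a clique with probability at most $kp^{-C}$.

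For Theorem \ref{thm:adv}, use the bad rows of Lemma \ref{lem:sparse}. Each row is bad in at most $\alpha n\Delta\le\alpha p^2m$ cliques, and each clique has at most $\alpha kd$ bad rows. Lemma \ref{lem:exp} with $\delta=\alpha p^2$ gives \eqref{glue} for large $C$.

For Corollary \ref{cor:regions}, apply Lemmas \ref{lem:sparse} and \ref{lem:queue} in each region, with $\beta/m$ in place of $\beta$. For a clique meeting several regions, \eqref{basic} and $\|G_l\|_\infty\le\lambda$ give
\[
F_l(L+H)-F_l(L)\ge-2\lambda\sum_{j\in\CC_l}\ \sum_{i:\,S_{ij}\ne0}|H_{ij}| .
\]
Every corrupted entry lies in a bad row of some clique inside its own region. Hence the total loss from these cliques is at most $2\lambda\Delta\sqrt{kd}\sum b_l\le4p^{5/2}\sum b_l$, where the sums run over the cliques inside regions. Since $4p^{3/2}+4p^{5/2}\le K$, inequality \eqref{glue} absorbs this loss, and \eqref{sharp} follows as before. \qed

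\section{Conclusion}\label{sec:concl}

This note established exact recovery for robust PCA with one nuclear norm per clique, under incoherence and uniformly well-conditioned overlaps. For independent errors and dimensions satisfying \eqref{size}, connectivity suffices, and the clique size does not grow with the network. For adversarial errors, the guarantee depends on expansion, and some such dependence is necessary. The same analysis gave stability and a linearly convergent distributed method. It remains open whether the factor $\log p$ in Theorem \ref{thm:dense} and the factor $d$ in the number of rounds can be removed.

\end{document}
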